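# Tight Quantum Query Bounds for Learning Homogeneous Linear Threshold Functions with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Krivcenko, Nguyen and de Wolf found large quantum speedups for learning linear threshold functions (LTFs) in three access models, assuming that every label is correct. We determine, up to constant factors, what remains of each speedup when an adversary corrupts at most an $\eta$ fraction of the labels of a homogeneous LTF. Below, $c$ is a small universal constant, $\epsilon\le c$, and the learner knows $\eta$.

1. With real membership queries and $\eta\le c\epsilon$, learning to Gaussian error $\epsilon$ takes $\Theta(\log(n/\epsilon)+\eta\sqrt n/\epsilon)$ queries. At $\eta=c\epsilon$, the speedup in $n$ is quadratic rather than exponential.
2. With Boolean membership queries to Majority on $k$ hidden variables ($k\ge 3$ odd, $n\ge2k$, $\eta\le c$), recovering the support up to $k/10$ errors takes $\Theta(\log k+\eta\sqrt k)$ queries.
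3. Given a unitary preparing continuous Gaussian quantum examples with possibly randomized labels, its inverse, and $\eta\le c\epsilon$, learning to error $\epsilon$ takes $\Theta(n^{1/4}/\sqrt\epsilon+n\eta^{3/2}/\epsilon^2)$ calls. At $\eta=c\epsilon$, no speedup in $n$ remains.

We count queries only, not gates.

## 1 Introduction

### 1.1 Linear threshold functions and label noise

A unit vector $w\in\mathbb R^n$ defines the homogeneous LTF $f_w(x)=\operatorname{sign}\langle w,x\rangle$. To learn it to error $\epsilon$ under the standard Gaussian distribution $\gamma_n$, a classical algorithm needs $\Omega(n\log(1/\epsilon))$ membership queries [KMT93] or $\Omega(n/\epsilon)$ random examples [Lon95].

Krivcenko, Nguyen and de Wolf [KNW26] showed that the quantum complexities are $\Theta(\log(n/\epsilon))$ and $\Theta(n^{1/4}/\sqrt\epsilon)$. Improving on Belovs [Bel15], they also identified the $k$ variables of a Majority-junta with an optimal $O(\log k)$ queries.

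Since these bounds are tight, the room for improvement lies in their assumptions. The algorithms rely on a perfectly sharp decision boundary. Classical learners can do without one: they tolerate adversarial label noise of rate $\Theta(\epsilon)$ with $\operatorname{poly}(n,\log(1/\epsilon))$ labels [ABL17]. We ask how much noise the quantum speedups can tolerate.

Earlier lower bounds for quantum learning do not answer this question. Arunachalam and de Wolf [AdW18] treat agnostic learning from copies of the example state. Salmon, Strelchuk and Gur [SSG24] prove an $\Omega(d/\sqrt\epsilon)$ bound for VC dimension $d$, given a preparation unitary. Both choose a worst-case distribution on a shattered set, whereas our distribution is fixed.

### 1.2 Overview of our results

| Access model | No noise [KNW26] | Noise rate $\eta$ | Largest noise covered |
|---|---|---|---|
| Real membership | $\Theta(\log\frac n\epsilon)$ | $\Theta(\log\frac n\epsilon+\frac{\eta\sqrt n}\epsilon)$ | $\Theta(\sqrt n+\log\frac1\epsilon)$ |
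| Boolean membership | $\Theta(\log k)$ | $\Theta(\log k+\eta\sqrt k)$ | $\Theta(\sqrt k)$ |
| Examples | $\Theta(\frac{n^{1/4}}{\sqrt\epsilon})$ | $\Theta(\frac{n^{1/4}}{\sqrt\epsilon}+\frac{n\eta^{3/2}}{\epsilon^2})$ | $\Theta(\frac n{\sqrt\epsilon})$ |

*Table 1. Quantum query complexities. In the second row, [KNW26] recovers the support exactly and we recover it approximately.*

Throughout, $c>0$ is a sufficiently small universal constant. A learner knows the bound $\eta$ and must succeed with probability at least $2/3$ for every admissible oracle. Our algorithms output LTFs, while our lower bounds for Gaussian error allow any classical hypothesis.

### 1.3 Learning from noisy real membership queries

The oracle computes a measurable $f:\mathbb R^n\to\{\pm1\}$ with $\Pr_{\gamma_n}[f\ne f_w]\le\eta$.

**Theorem 1.1.** *For $n\ge2$, $0<\epsilon\le c$ and $0\le\eta\le c\epsilon$, the quantum query complexity of finding a hypothesis within Gaussian error $\epsilon$ of $f_w$ is*
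$$\Theta\!\left(\log\frac n\epsilon+\frac{\eta\sqrt n}{\epsilon}\right).$$
*The lower bound holds even if $f(x)=f_w(x)$ whenever $|\langle w,x\rangle|>\eta\|x\|/\sqrt n$.*

**The Algorithm.** As in [KNW26], we run a binary search in superposition. The noise forces us to stop at distance $\Theta(\eta)$ from the boundary. Measuring the answers then leaves a superposition over a thin slab. We apply a phase proportional to a smoothed version of $f$ and Fourier-sample its gradient, following [Jor05, GAW19].

Gradients of smoothed labels are used classically in [DKKTZ24]. We also average along a random arc inside the slab, which reduces the angular error from a constant to $O(\sqrt\eta)$. Localization [ABL17, DKM24] then converges fast enough to lose no logarithmic factor.

**Matching Lower Bound.** Near the boundary, we draw labels independently with a smoothly varying bias. After purification, a query depends on $w$ only through a smooth rotation. The rest of the argument is close to the lower bound for gradient estimation in [GAW19].

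### 1.4 Learning Majority from noisy Boolean membership queries

For $A\subseteq[n]$ of odd size $k$, let $f_A(x)=\operatorname{sign}\sum_{i\in A}x_i$. The oracle differs from $f_A$ on at most an $\eta$ fraction of $\{\pm1\}^n$. Exchanging one element of $A$ changes only a $\Theta(k^{-1/2})$ fraction of the labels, so exact recovery is impossible when $\eta\gg k^{-1/2}$.

**Theorem 1.2.** *For odd $k\ge3$, $n\ge2k$ and $0\le\eta\le c$, the quantum query complexity of finding $\widehat A$ with $|\widehat A\triangle A|\le k/10$ is $\Theta(\log k+\eta\sqrt k)$.*

**The Algorithm.** We again prepare a slab, now by the randomized bisection that Belovs and Blais [BB16] applied to LTFs. After the phase step, Fourier sampling reveals about half of $A$ and few other coordinates.

**Matching Lower Bound.** Smooth random labels give the term $\eta\sqrt k$. For the logarithm, we show that the adversary matrix of [KNW26] also applies to approximate recovery.

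### 1.5 Learning from noisy quantum examples

Let $\mathcal D$ be a distribution on $\mathbb R^n\times\{\pm1\}$ with marginal $\gamma_n$ and $\Pr_{\mathcal D}[y\ne f_w(x)]\le\eta$. Its quantum example, defined as in [AdW18], is
$$|\psi\rangle=\int\sqrt{\gamma_n(x)}\,|x\rangle\sum_{y}\sqrt{\mathcal D(y\mid x)}\,|y\rangle\,dx .$$
The learner may apply a unitary $\mathsf{QEX}$ and its inverse, knowing only that $\mathsf{QEX}|0\rangle=|\psi\rangle$.

**Theorem 1.3.** *For $n\ge2$, $0<\epsilon\le c$ and $0\le\eta\le c\epsilon$, the number of calls needed to find a hypothesis within Gaussian error $\epsilon$ of $f_w$ is*
$$\Theta\!\left(\frac{n^{1/4}}{\sqrt\epsilon}+\frac{n\eta^{3/2}}{\epsilon^2}\right).$$

**The Algorithm.** We amplify high Hermite degrees, as in [KNW26], but lower the cutoff to $\Theta(\eta^{-2})$, where the signal still exceeds the noise. We replace tomography by position measurements and a robust estimator in the style of Lugosi and Mendelson [LM19].

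**Matching Lower Bound.** Perturbing one coordinate of $w$ at a time gives only a square-root dependence on $n$ here. Instead, we split the oracle into polynomials in the hidden parameter and use Bernstein's inequality to bound the progress from each.

## 2 Preliminaries

### 2.1 Basic notation

We write $\angle(u,v)\in[0,\pi/2]$ for the angle between the *lines* spanned by $u$ and $v$. This is a metric on lines. For unit vectors,
$$\Pr_{\gamma_n}[f_u\ne f_v]=\arccos\langle u,v\rangle/\pi .$$
It therefore suffices to find a line within angle $\pi\epsilon$ of $w$. A constant number of random labeled points then determines its orientation with probability $0.99$.

Real registers have state space $L^2(\mathbb R^n)$. Remark 3.4 reduces the membership algorithm to finitely many query points.

**Lemma 2.1.** *Suppose a procedure prepares the square-root superposition of a distribution on $x$. It then makes queries at points determined by $x$, classical coins and earlier answers, and measures each answer. Let $p$ be the probability that its classical run with oracle $f_0$ queries a point where $f\ne f_0$. Its outputs with oracles $f$ and $f_0$ are within trace distance $\sqrt{2p}$.*

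*Proof.* Purify the coins and defer the measurements. Each state is a superposition of $x$, the coins and the resulting transcript. Their inner product is the probability that the transcripts agree, which is at least $1-p$. ∎

### 2.2 Adversary bound

Our hard instances are indexed by $z\in\{\pm1\}^m$. Let $z^{(i)}$ be $z$ with bit $i$ flipped, let $X_i|z\rangle=|z^{(i)}\rangle$, and put
$$N=\sum_{i=1}^m\frac{I-X_i}2 .$$
The $\ell$-eigenspace of $N$ is spanned by the Fourier characters of degree $\ell$.

An algorithm *decodes* if, for uniform $z$, its output $\widehat z$ has expected Hamming distance at most $0.4m$ from $z$. The next lemma is the adversary method [Amb02, HLŠ07] applied to the hypercube.

**Lemma 2.2.** *Let $U_z$ be unitaries and $U=\sum_z|z\rangle\langle z|\otimes U_z$. Decoding takes at least $m/(100\|[N,U]\|)$ calls to $U_z$ and $U_z^\dagger$, possibly controlled.*

*Proof.* Run the algorithm on the uniform superposition of all $z$. Initially $\langle N\rangle=0$, and each call changes $\langle N\rangle$ by at most $\|[N,U]\|$.

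If $\chi_z$ is the final state on $z$, then at the end
$$\langle N\rangle=\frac14\sum_i\mathbf E_z\|\chi_z-\chi_{z^{(i)}}\|^2 .$$
Also $\mathbf E_z\|\chi_z-\chi_{z^{(i)}}\|\ge1-2\Pr[\widehat z_i\ne z_i]$, and the right side averages to at least $0.2$ over $i$. By Cauchy–Schwarz, $\langle N\rangle\ge m/100$. ∎

To handle random labels, we use the purification behind the recording method [Zha19, HM21].

**Lemma 2.3.** *Partition the query domain into finitely many cells. Given $z$, label the cells independently, giving cell $p$ the label $+1$ with probability $\sin^2\phi_z(p)$. Suppose that for every $p$,*
$$\sum_i\max_z|\phi_z(p)-\phi_{z^{(i)}}(p)|\le L .$$
*Then decoding takes at least $m/(100L)$ membership queries.*

*Proof.* Store the label of $p$ in an inaccessible qubit $R_{z,p}|0\rangle$, where $R_{z,p}$ is rotation by $\phi_z(p)$. A query in cell $p$ is a fixed controlled gate $C_p$ from this qubit to the answer qubit.

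Conjugate the computation by $\bigotimes_pR_{z,p}$. This leaves the learner's gates and output distribution unchanged, and makes the initial state independent of $z$. The query becomes block diagonal, with blocks $R_{z,p}^\dagger C_pR_{z,p}$.

On block $p$ we have $\|[X_i,U]\|\le2\max_z|\phi_z(p)-\phi_{z^{(i)}}(p)|$. Hence $\|[N,U]\|\le L$, and Lemma 2.2 applies. ∎

Fix a smooth function $\phi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,-1]$ and $\pi/2$ on $[1,\infty)$.

In Gaussian space we use the same family of targets as [KNW26]:
$$w_z=\left(\sqrt{1-r^2},\ rz/\sqrt m\right),\qquad m=n-1,\quad r=4\pi\epsilon. \tag{1}$$
Strings at Hamming distance $d$ give LTFs at distance
$$\tfrac2\pi\arcsin(r\sqrt{d/m})\ge8\epsilon\sqrt{d/m}.$$
The member nearest to an $\epsilon$-accurate hypothesis therefore has at most $m/16$ wrong bits. Since $\frac23\cdot\frac1{16}+\frac13<0.4$, every learner decodes.

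### 2.3 Hermite polynomials

Let $h_\ell$ be the orthonormal Hermite polynomials for $\gamma_1$, so that $h_\ell'=\sqrt\ell\,h_{\ell-1}$. We use three facts.

First, $\operatorname{sign}=\sum_\ell a_\ell h_\ell$, where $a_\ell=0$ for even $\ell$ and $a_\ell^2=\Theta(\ell^{-3/2})$ for odd $\ell$ [KNW26, Section 2.3].

Second, if $t$ has density $h_\ell^2\gamma_1$, the three-term recurrence gives $\mathbf Et^2=2\ell+1$ and $\mathbf Et^4=6\ell^2+6\ell+3$. By Paley–Zygmund,
$$\Pr[t^2\ge\ell]\ge1/12. \tag{2}$$

Third, let $Y,Y'$ be standard Gaussian vectors with correlation $q$. If $p_\ell$ denotes the part of $p$ of total Hermite degree $\ell$, then
$$\mathbf E\langle\nabla p(Y),\nabla\tilde p(Y')\rangle=\sum_{\ell\ge1}\ell q^{\ell-1}\langle p_\ell,\tilde p_\ell\rangle . \tag{3}$$

### 2.4 Phase oracles

Suppose $F(x)$ is the average of $f$ over a known distribution depending on $x$. Preparing that distribution, making a phase query and undoing the preparation gives a block-encoding of multiplication by $F$. Hamiltonian simulation [LC19, GSLW19] then implements
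$$|x\rangle\mapsto e^{iMF(x)}|x\rangle$$
to error $\delta$ with $O(M+\log(1/\delta))$ queries. We always take $\delta$ to be a small constant, and we choose $M$ at random.

**Lemma 2.4.** *Let $S$ be a state with nonnegative amplitudes, and let $\Psi=e^{iMF}S$ with $M$ uniform in $[0,M_0]$. Let $x\mapsto x'$ be a translation or a bit flip, and put $\Psi'(x)=\Psi(x')$. Then*
$$|\mathbf E_M\langle\Psi,\Psi'\rangle|^2\le\mathbf E_{x\sim S^2}\min\left\{1,\frac2{M_0|F(x')-F(x)|}\right\}^2 .$$

*Proof.* We have $\langle\Psi,\Psi'\rangle=\int S(x)S(x')e^{iM(F(x')-F(x))}$. Use $|\mathbf E_Me^{iM\Delta}|\le\min\{1,2/(M_0|\Delta|)\}$ and Cauchy–Schwarz. ∎

## 3 Learning LTFs over $\mathbb R^n$ with a noisy Membership Oracle

### 3.1 Quantum algorithm

In the analysis we write $x=tw+x_\perp$ with $x_\perp\perp w$.

#### 3.1.1 Preparing a slab

A *$\sigma$-slab state* is a unit vector $S(x)=s(t)\sqrt{\gamma_{n-1}(x_\perp)}$ with $s\ge0$ supported in $[0,5\sigma]$.

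**Lemma 3.1.** *Let $\sigma=\pi2^{-d}\le1/20$. With $d+1$ queries we can prepare a state within trace distance $e^{-8}+\sqrt{2\pi\eta/\sigma}$ of a mixture of $\sigma$-slab states.*

*Proof.* Prepare $\sqrt{\gamma_n(x)\gamma_n(y)}$ and put $x_\theta=x\cos\theta+y\sin\theta$. Query $x_0$ and assign the opposite label to $x_\pi=-x_0$. Bisect $[0,\pi]$ for $d$ steps, measuring each answer.

This produces an interval $[\theta,\theta+\sigma]$ whose endpoints have labels $b$ and $-b$. Apply the orthogonal change of variables $(x,y)\mapsto b(x_\theta,x_{\theta+\pi/2})$ and measure the second register.

Suppose first that $f=f_w$. The function $\theta\mapsto\langle w,x_\theta\rangle$ changes sign exactly once on $[0,\pi]$. In the new variables, the transcript is therefore the event
$$0<t<-u\tan\sigma,\qquad u=\langle w,y\rangle .$$
This event restricts only the direction of the Gaussian pair $(t,u)$. Its length thus exceeds $4$ with probability $e^{-8}$. Whenever $|u|\le4$, the first register is a $\sigma$-slab state.

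Only $2^d$ angles can be queried, and $x_\theta$ is standard Gaussian for each. Lemma 2.1 applies with $p\le2^d\eta=\pi\eta/\sigma$. ∎

#### 3.1.2 Smoothing the labels

Let $\rho=\sqrt{1-\sigma^2}$ and $(Pf)(x)=\mathbf E_{y\sim\gamma_n}f(\rho x+\sigma y)$. For a point $g=uw+g_\perp$, define
$$F(x)=\int_0^1(Pf)(x\cos\theta+g\sin\theta)\,d\theta . \tag{4}$$
Write $F=F_0+F_1$, where $F_0$ comes from $f_w$ and $F_1$ from $f-f_w$.

**Lemma 3.2.** *Let $\sigma\le1/20$ and $\eta\le\nu\sigma$. Fix $|t|\le6\sigma$ and $0\le u\le5\sigma$, and let $x_\perp,g_\perp$ be independent standard Gaussians on $w^\perp$. Then:*

1. *$F_0$ does not depend on $x_\perp$, and $\partial_tF_0\ge c_0/\sigma$ for a universal $c_0>0$;*
2. *$\mathbf E(\partial_tF_1)^2\le8\nu/\sigma^2$;*
3. *$\mathbf E\|\nabla_\perp F_1\|^2\le24\pi\nu/\sigma$.*

*Proof.* The $w$-coordinate of the argument in (4) is $t_\theta=t\cos\theta+u\sin\theta$, and $|t_\theta|\le11\sigma\le1$. There $Pf_w=2\Phi(\rho t_\theta/\sigma)-1$, where $\Phi$ is the Gaussian distribution function. Since $\cos\theta\ge1/2$, item 1 follows.

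Write $e=f-f_w$ as a function of $(t,x_\perp)$. Its squared Gaussian norm is at most $4\eta$. For $|a|\le1$, the density of $\mathcal N(\rho a,\sigma^2)$ relative to $\gamma_1$ is at most $\exp(a^2/2)/\sigma\le2/\sigma$. Hence, with norms in $L^2(\gamma_{n-1})$,
$$\mathbf E_{y_0\sim\gamma_1}\|e(\rho a+\sigma y_0,\cdot)\|^2\le8\nu . \tag{5}$$
The derivative of $Pe$ in direction $w$ is
$$\frac\rho\sigma\,\mathbf E_y[\langle w,y\rangle\,e(\rho x+\sigma y)].$$
Item 2 follows from (5), Cauchy–Schwarz and Jensen's inequality.

For item 3, put $e_a=\mathbf E_{y_0}e(\rho a+\sigma y_0,\cdot)$, so that $\|e_a\|^2\le8\nu$. The degree-$\ell$ part of $(Pe)(a,\cdot)$ is $\rho^\ell$ times that of $e_a$.

Expand $\|\nabla_\perp F_1\|^2$ as a double integral over $\theta,\theta'$. The two perpendicular arguments have correlation $\cos\beta$, where $\beta=\theta-\theta'$. By (3), the expected integrand is at most
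$$8\nu\sup_{\ell\ge1}\ell(\rho^2\cos\beta)^{\ell-1}\le\frac{8\nu}{1-\rho^2\cos\beta}\le\frac{24\nu}{\sigma^2+\beta^2}.$$
The double integral is therefore at most $24\pi\nu/\sigma$. ∎

#### 3.1.3 Gradient estimation

**Proposition 3.3.** *There is a universal $C_1\ge1$ with the following property. For $\eta>0$ and $C_1\sqrt\eta\le\alpha\le1$, we can find a line within angle $\alpha$ of $w$, with probability at least $3/4$, using $O(\log(1/\eta)+\eta\sqrt n/\alpha)$ queries.*

*Proof.* We will fix a small constant $\nu$ and a large constant $B$, and then take $C_1$ large. Choose $\sigma=\pi2^{-d}\in[\eta/\nu,2\eta/\nu)$. Since $\eta\le C_1^{-2}$, we have $\sigma\le1/20$. Set
$$\alpha_0=\alpha/C_1,\qquad M_0=B+\sigma\sqrt n/\alpha_0 .$$

The algorithm has three steps.

1. Run Lemma 3.1 twice. Measure the position of one output to obtain $g$.
2. Apply $e^{iMF}$ to the other output, with $F$ from (4) and $M$ uniform in $[0,M_0]$.
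3. Measure in the Fourier basis, and output the line spanned by the frequency $\xi=\lambda w+\xi_\perp$.

The cost is $O(d+M_0)$, as claimed. We analyze exact slab states and exact phases, which changes probabilities by at most $0.05$ when $\nu$ is small. Let $\Psi=e^{iMF}S$.

*The perpendicular part is small.* Since $S$ is real, Plancherel's theorem and Lemma 3.2 give
$$\mathbf E\|\xi_\perp\|^2=\mathbf E\|\nabla_\perp\Psi\|^2\le\frac n4+\frac{24\pi\nu M_0^2}{\sigma}=O\!\left(\frac{\alpha_0^2M_0^2}{\sigma^2}\right).$$
The last step uses $\nu\sigma\le2\eta\le2\alpha_0^2$. Thus $\|\xi_\perp\|=O(\alpha_0M_0/\sigma)$ with probability $0.95$.

*The parallel part is large.* Let $\tau_0=B\sigma/M_0\le\sigma$. Let $\tau$ be the sum of two independent uniform variables on $[-\tau_0/2,\tau_0/2]$. Its characteristic function is nonnegative, and is at least $0.9$ on $[-1/\tau_0,1/\tau_0]$. Therefore
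$$0.9\Pr[|\lambda|\le1/\tau_0]\le\mathbf E\,e^{i\lambda\tau}=\mathbf E\langle\Psi,\Psi(\cdot+\tau w)\rangle . \tag{6}$$

For $x\sim S^2$, the segment from $x$ to $x+\tau w$ lies in $\{|t|\le6\sigma\}$. Along it, $F_0$ changes by at least $c_0|\tau|/\sigma$. The change in $F_1$ has second moment at most $8\nu\tau^2/\sigma^2$. Except with probability $O(\nu)$, we thus have
$$M_0|F(x+\tau w)-F(x)|\ge\frac{c_0B|\tau|}{2\tau_0}.$$
The density of $\tau$ is at most $1/\tau_0$, so Lemma 2.4 bounds (6) by $O(\sqrt{\nu+1/B})$. Fix $\nu$ and $B$ so that $|\lambda|>M_0/(B\sigma)$ with probability $0.95$.

When both events occur, $\tan\angle(\xi,w)=O(B\alpha_0)$, which is at most $\alpha$ for large $C_1$. ∎

#### 3.1.4 Putting everything together

*Proof of the upper bound in Theorem 1.1.* By increasing the noise bound, we may assume $\eta\ge c\epsilon/\sqrt n$. Put $C_2=30C_1$ and require $c\le C_2^{-4}$. Define
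$$r_0=1,\qquad r_{j+1}=\max\{\epsilon,\ C_2\sqrt{\eta r_j}\},\qquad \eta_j=\eta/r_j ,$$
and let $J$ be the first index with $r_J=\epsilon$. Since $\eta_j\le C_2^{-4}$, every step but the last satisfies
$$r_{j+1}\le r_j/2,\qquad \eta_{j+1}\ge\eta_j^{3/4}. \tag{7}$$

Stage $j$, for $0\le j<J$, finds a unit vector $v_{j+1}$ with $\tan\angle(v_{j+1},w)\le r_{j+1}$. Let $L_0=I$, and let $L_j=I-(1-r_j)v_jv_j^{\mathsf T}$ for $j\ge1$.

The density of $\mathcal N(0,L_j^2)$ relative to $\gamma_n$ is at most $1/r_j$. So $x\mapsto f(L_jx)$ has noise rate at most $\eta_j$ for the LTF with normal $L_jw$. Apply Proposition 3.3 to it with $\alpha=r_{j+1}/(30r_j)$.

Repeat this $O(b_j)$ times, where $b_j=\min\{j+1,J-j\}$, and select an output within angle $2\alpha$ of more than half of the outputs. Except with probability $2^{-b_j}/40$, it is within angle $3\alpha$ of $L_jw$. Apply $L_j^{-1}$ and normalize to obtain $v_{j+1}$.

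For $j=0$ the required accuracy is immediate. For $j\ge1$, write $w\propto v_j+r_jp$ with $p\perp v_j$ and $\|p\|\le1$, so that $L_jw\propto v_j+p$. The selected line is spanned by $v_j+p'$ with $p'\perp v_j$ and
$$\|p-p'\|\le3\alpha\sec^2(\pi/4+0.1)\le9\alpha .$$
Since $v_{j+1}\propto v_j+r_jp'$, we get $\sin\angle(v_{j+1},w)\le9\alpha r_j=0.3r_{j+1}$, which suffices.

All stages succeed with probability at least $0.95$. By (7), their total cost is
$$\sum_{j<J}O(b_j)\left[\left(\tfrac34\right)^j\log\frac1\eta+2^{-(J-j)}\frac{\eta\sqrt n}\epsilon\right]=O\!\left(\log\frac n\epsilon+\frac{\eta\sqrt n}\epsilon\right).$$
Finally, orient $v_J$. ∎

**Remark 3.4 (Finitely many query points).** Divide a large cube into small cells. On each cell, replace $f$ by its value at one point drawn from $\gamma_n$ conditioned on that cell, and set $f=1$ outside the cube. For a large enough cube and fine enough cells, the expected noise rate is at most $2\eta$, uniformly in $w$. It is then at most $40\eta$ with probability $0.95$. After adjusting $c$, we can run the algorithm on this function, so it needs only finitely many values of $f$.

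### 3.2 A matching lower bound

*Proof of the lower bound in Theorem 1.1.* The bound $\Omega(\log(n/\epsilon))$ holds without noise for all $n\ge2$ and sufficiently small $\epsilon$ [KNW26, Theorem 1.2]. So assume $\eta>0$, and put $\mu=\eta/(2\sqrt n)$.

Partition $\mathbb R^n\setminus\{0\}$ into finitely many measurable cones. Choose them so that each has a unit representative $p$ within distance $\mu$ of all its unit vectors. Give the origin its correct label. For the targets (1), label the cones as in Lemma 2.3 with
$$\phi_z(p)=\phi(\langle w_z,p\rangle/\mu).$$

Every resulting function agrees with $f_{w_z}$ whenever $|\langle w_z,x\rangle|>2\mu\|x\|$. A coordinate of a uniform unit vector lies in $[-a,a]$ with probability at most $a\sqrt n$. Thus every resulting function has noise rate at most $\eta$, and the learner decodes.

For each $p$,
$$\sum_{i=1}^m\max_z|\phi_z(p)-\phi_{z^{(i)}}(p)|\le\frac{2r\|\phi'\|_\infty}{\mu\sqrt m}\sum_{i=1}^m|p_{i+1}|=O(\epsilon/\mu).$$
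Lemma 2.3 gives $\Omega(m\mu/\epsilon)=\Omega(\eta\sqrt n/\epsilon)$ queries. ∎

## 4 Learning Majority with a noisy Boolean Oracle

### 4.1 Quantum algorithm

We choose a large constant $L$, then a large constant $B$, and then a small constant $\nu$. We require $c\le\nu$. Constants in $O_L(\cdot)$ may depend on $L$.

Let $d\ge0$ be the largest integer such that
$$\sigma:=2^{-d/2}\ge\max\{\eta/\nu,\ k^{-1/2}\}.$$
Put $s=\sigma\sqrt k$ and $Z(x)=\sum_{i\in A}x_i$. Then $d\le\log_2k$ and $1\le s\le\sqrt k$.

#### 4.1.1 Preparing a slab

**Lemma 4.1.** *With $d+1$ queries we can prepare a state within trace distance $O(L^{-1/2})+O_L(\sqrt\nu)$ of a mixture with the following properties. Each component has nonnegative amplitudes, is supported on $\{|Z|\le Ls\}$, and is invariant under flipping any coordinate outside $A$. Measuring the mixture in the standard basis gives density $O_L(1/\sigma)$ relative to the uniform distribution.*

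*Proof.* Start with a uniform superposition over $x$. Query $x$ and assign the opposite label to $-x$. These are the two initial endpoints.

Repeat the following $d$ times. Form a point by taking each coordinate from one of the endpoints, according to an independent classical coin. Query it, measure the answer, and let it replace the endpoint with the same label.

Each point is $x$ with known coordinates flipped. We can therefore finish with the positive endpoint $y$ in the register. For the oracle $f_A$, the resulting states are nonnegative and have the required invariance. We now study the classical run with this oracle.

After $j$ steps, let $k_j$ count the coordinates of $A$ on which the endpoints differ, and let $D_j>0$ be the difference of their $Z$-values. Put $q_j=k2^{-j}\ge1$.

The next $Z$-value is the average of the endpoint values plus a sum of $k_j$ fair signs. Also, $k_{j+1}$ is the size of one part of a random split of $k_j$ elements. Hence
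$$\mathbf E|k_{j+1}-k_j/2|\le\tfrac12\sqrt{\mathbf Ek_j},\qquad \mathbf ED_{j+1}\le\tfrac12\mathbf ED_j+\sqrt{\mathbf Ek_j}.$$
Starting from $k_0=k$ and $\mathbf ED_0\le2\sqrt k$, induction gives
$$\mathbf E|k_j-q_j|\le8\sqrt{q_j},\qquad \mathbf ED_j\le15\sqrt{q_j}. \tag{8}$$

In particular, $\Pr[k_j<q_j/2]\le16/\sqrt{q_j}$. So the point $x^{j}$ queried at step $j$ takes any given $Z$-value with probability $O(q_j^{-1/2})$. By symmetry, it is uniform given its $Z$-value.

Each nonempty level of $Z$ in $\{|Z|\le L\sqrt k\}$ has uniform measure $\Omega_L(k^{-1/2})$. On this region, $x^{j}$ therefore has density $O_L(2^{j/2})$. These densities sum to $O_L(1/\sigma)$. Since $y$ is $-x$ or a queried point, it satisfies the same bound there.

By (8), some queried point leaves this region with probability $O(1/L)$. The run thus meets a corrupted point with probability $O(1/L)+O_L(\eta/\sigma)$, and Lemma 2.1 applies.

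Finally, (8) gives $\Pr[|Z(y)|>Ls]\le15/L$. Projecting onto $\{|Z|\le Ls\}$ and renormalizing changes the state by $O(L^{-1/2})$. ∎

#### 4.1.2 Putting everything together

*Proof of the upper bound in Theorem 1.2.* Let $F(y)$ be the expectation of $f$ after each coordinate of $y$ is flipped independently with probability $\sigma^2/4$.

Prepare the state of Lemma 4.1, apply $e^{iMF}$ with $M$ uniform in $[0,Bs]$, and measure every qubit in the Hadamard basis. Repeat ten times. Let $\widehat A$ contain the coordinates that ever give $|-\rangle$. The cost is
$$O(d+Bs)=O(\log k+\eta\sqrt k).$$

We analyze the ideal mixture and exact phases. With our choice of constants, this changes probabilities by at most $0.1$. Write $F=F_0+F_1$, with $F_0$ coming from $f_A$, and let $\Delta_iF(y)=F(y)-F(y^{(i)})$.

*The signal.* Put $\rho=1-\sigma^2/2$. For $i\in A$, the quantity $|\Delta_iF_0(y)|$ is $2\rho$ times the probability that the other $k-1$ perturbed coordinates of $A$ sum to zero. If $|Z(y)|\le Ls$, this sum has mean $O(Ls)$ and variance $\Theta(s^2)$. Consequently
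$$|\Delta_iF_0(y)|=\Omega_L(1/s). \tag{9}$$
For $s$ above a constant depending on $L$, this is the local limit theorem for sums of independent Bernoulli variables. For smaller $s$, it suffices to flip exactly the required $O_L(1)$ coordinates of the majority sign and no others. That event has probability $\Omega_L(1)$.

*The noise.* Under the uniform distribution, Parseval's identity gives
$$\mathbf E\sum_i(\Delta_iF_1)^2\le16\eta\sup_\ell\ell\rho^{2\ell}\le32\eta/\sigma^2 .$$
Under the distribution of Lemma 4.1, it follows that
$$\mathbf E\sum_{i=1}^n(\Delta_iF_1)^2=O_L(\nu/\sigma^2)=O_L(\nu k/s^2). \tag{10}$$

*The output.* In a state $\Psi$, coordinate $i$ is reported with probability
$$\tfrac14\|\Psi-X_i\Psi\|^2=\tfrac12(1-\langle\Psi,X_i\Psi\rangle).$$
For $i\notin A$, invariance bounds this by $\frac14B^2s^2\,\mathbf E(\Delta_iF_1)^2$. By (10), $\mathbf E|\widehat A\setminus A|=O_L(B^2\nu k)$.

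For $i\in A$, put $\beta_i=|\mathbf E\langle\Psi,X_i\Psi\rangle|$. Lemma 2.4, together with (9), (10) and Markov's inequality, gives
$$\frac1k\sum_{i\in A}\beta_i^2=O_L(B^{-2}+\nu).$$
Coordinate $i$ is missed in all ten runs with probability at most $((1+\beta_i)/2)^{10}\le2^{-10}+5\beta_i$.

For large $B$ and then small $\nu$, we obtain $\mathbf E|\widehat A\triangle A|\le k/100$. Markov's inequality completes the proof. ∎

### 4.2 A matching lower bound

*Proof of the lower bound in Theorem 1.2.* We prove the two terms separately.

*The term $\eta\sqrt k$.* We may assume $a:=\eta\sqrt k/2\ge1$. For $z\in\{\pm1\}^k$, let $A_z$ contain $2i-1$ or $2i$ according to $z_i$. Label each point independently, with
$$\phi_z(x)=\phi\Big(a^{-1}\sum_{i\in A_z}x_i\Big).$$
A label can be wrong only when the sum lies in $(-a,a)$. This interval contains at most $2a$ odd integers, each taken with probability at most $k^{-1/2}$. So the noise rate is at most $\eta$.

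A successful output determines all but $k/10$ bits of $z$, so the learner decodes. Each bit changes $\phi_z(x)$ by $O(1/a)$. Lemma 2.3 gives $\Omega(a)$ queries.

*The term $\log k$.* Use noiseless oracles, and index a matrix by the $k$-subsets of $[2k]$. Set $\Gamma[A,A]=0$ and
$$\Gamma[A,A']=\frac1{j\binom kj^2}\qquad\text{when }|A\setminus A'|=j\ge1 .$$
By [KNW26, Section 4.4], for every query point $x$, keeping only the entries with $f_A(x)\ne f_{A'}(x)$ leaves a matrix of norm $O(1)$.

Let $\chi_A$ be the algorithm's state. By the adversary method [HLŠ07], each query changes
$$W=\sum_{j=1}^k\frac1j\ \mathbf E_{|A\setminus A'|=j}\langle\chi_A,\chi_{A'}\rangle$$
by $O(1)$. Initially $W=\sum_j1/j$.

Take a random pair at distance $j$ and a random $i\in A\setminus A'$. Given $A$, the index $i$ is uniform in $A$. Given $A'$, it is uniform in $[2k]\setminus A'$. The output therefore contains $i$ with probability at least $0.6$ on input $A$, and at most $0.4$ on input $A'$.

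At the end, then, $\mathbf E\|\chi_A-\chi_{A'}\|^2\ge0.04$ for every $j$. Thus $W\le0.98\sum_j1/j$, which requires $\Omega(\log k)$ queries. ∎

## 5 Learning LTFs with a noisy Example Oracle

### 5.1 Quantum algorithm

By increasing the noise bound, we may assume $\eta\ge c\epsilon/\sqrt n$. At this smallest value, the two terms of Theorem 1.3 have the same order. It thus suffices to use $O(n\eta^{3/2}/\epsilon^2)$ calls.

#### 5.1.1 High-degree projection

**Lemma 5.1.** *There is a universal $\nu>0$ with the following property. Let $\eta\le\nu$ and $K=\lceil(\nu/\eta)^2\rceil$. With $O(\eta^{-1/2})$ expected calls, we can sample a vector within total variation distance $1/200$ of $tw+g$. Here $g$ is standard Gaussian on $w^\perp$, and $\Pr[t^2\ge K]\ge1/12$.*

*Proof.* Let $\psi_w$ be the noiseless example. If $p(x)$ is the probability of a wrong label at $x$, then
$$\|\psi-\psi_w\|^2=2-2\,\mathbf E\sqrt{1-p(x)}\le2\eta .$$
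Let $\Pi$ project the first register onto total Hermite degrees at least $K$. Then
$$\|\Pi\psi_w\|^2=\frac12\sum_{\ell\ge K}a_\ell^2=\Theta(\eta/\nu).$$
The normalized projections of $\psi$ and $\psi_w$ are therefore within distance $O(\sqrt\nu)$, which is at most $1/200$ for small $\nu$.

Amplitude amplification [BHMT02] prepares $\Pi\psi/\|\Pi\psi\|$ with $O(1/\|\Pi\psi\|)=O(\eta^{-1/2})$ expected calls. Measure the total degree, and then the position.

In the noiseless case, degree $\ell$ leaves the state $h_\ell(\langle w,x\rangle)\sqrt{\gamma_n(x)}$. Its position is $tw+g$, where $t$ has density $h_\ell^2\gamma_1$. Now apply (2). ∎

#### 5.1.2 Putting everything together

*Proof of the upper bound in Theorem 1.3.* Draw $m=\lceil C(1+n\eta^2/\epsilon^2)\rceil$ samples $x_j$, for a large constant $C$. Couple them with independent ideal samples $t_jw+g_j$. With probability at least $0.9$, the following three statements hold.

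- At most $m/100$ samples differ from their ideal counterparts.
- At least $m/15$ indices have $t_j^2\ge K$.
- For every unit vector $u$, $\sum_j\langle u,g_j\rangle^2\le5(m+n)$.

The first two are Chernoff bounds. The third holds because an $m\times n$ Gaussian matrix has norm at most $2\sqrt m+\sqrt n$, except with probability $e^{-m/2}$.

Put $R^2=500(1+n/m)$. For every unit $u$, at most $m/100$ indices have $|\langle u,g_j\rangle|>R$.

Choose any unit vector $v$ such that, for every unit $u\perp v$, at most $m/50$ samples have $|\langle u,x_j\rangle|>R$. Such a vector exists, because $w$ qualifies.

Take a unit $u\perp v$ with $\langle u,w\rangle=\sin\angle(v,w)$. Since $\frac1{15}>\frac1{100}+\frac1{100}+\frac1{50}$, some index satisfies all of
$$x_j=t_jw+g_j,\qquad t_j^2\ge K,\qquad|\langle u,g_j\rangle|\le R,\qquad|\langle u,x_j\rangle|\le R .$$
It follows that
$$\sin\angle(v,w)\le\frac{2R}{\sqrt K}\le\frac{45\epsilon}\nu\sqrt{c^2+1/C}\le\epsilon$$
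for small $c$ and large $C$. Finally, orient $v$.

The expected cost is $O(m/\sqrt\eta)=O(n\eta^{3/2}/\epsilon^2)$. Stopping at twenty times this bound loses at most $0.05$ in success probability. ∎

### 5.2 A matching lower bound

For a map $z\mapsto p_z$ into a Hilbert space, write
$$\mathbf p=\sum_z|z\rangle\langle z|\otimes|p_z\rangle .$$
This operator has norm $\max_z\|p_z\|$. In commutators, $N$ acts on the $z$ register.

**Lemma 5.2.** *If $p_z$ is a polynomial in $z$ of degree at most $K$, then $\|[N,\mathbf p]\|\le K\max_z\|p_z\|$.*

*Proof.* Multiplication by a monomial of degree at most $K$ changes Fourier degree by at most $K$. Thus $\theta\mapsto e^{i\theta N}\mathbf p\,e^{-i\theta N}$ is a trigonometric polynomial of degree at most $K$, with constant norm $\|\mathbf p\|$.

Bernstein's inequality bounds the derivative of a scalar trigonometric polynomial by its degree times its supremum. Apply it at $\theta=0$ to the matrix element between any two unit vectors. ∎

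*Proof of the lower bound in Theorem 1.3.* The bound $\Omega(n^{1/4}/\sqrt\epsilon)$ holds without noise for $n\ge2$ and $\epsilon\le1/(8\pi)$ [KNW26, Theorem 1.4]. So assume $\eta>0$.

*The oracles.* In the label basis $|-1\rangle,|+1\rangle$, define
$$\Lambda(t)=\big(\cos\phi(t/\eta),\ \sin\phi(t/\eta)\big).$$
For the targets (1), use the examples $\psi_z(x)=\sqrt{\gamma_n(x)}\,\Lambda(\langle w_z,x\rangle)$. A label can be wrong only when $|\langle w_z,x\rangle|\le\eta$, so the noise rate is at most $\eta$.

Choose a unit vector $e$ orthogonal to all $\psi_z$, and a fixed unitary $V$ with $V|0\rangle=e$. Set
$$v_z=e-\psi_z,\qquad U_z=(I-v_zv_z^\dagger)V .$$
Since $\|v_z\|^2=2$, the operator $U_z$ is unitary, and $U_z|0\rangle=\psi_z$. The product rule for commutators gives
$$\|[N,U]\|\le2\sqrt2\,\|[N,\boldsymbol\psi]\| . \tag{11}$$

*Splitting by degree.* Expand
$$G(a,b):=\Lambda\big(\sqrt{1-r^2}\,a+rb\big)=\sum_{\ell\ge0}G_\ell(a)h_\ell(b),$$
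and substitute $a=x_1$ and $b=m^{-1/2}\sum_iz_ix_{i+1}$. For every $z$, these are independent standard Gaussians. So $\psi_z$ is a sum of orthogonal terms. Term $\ell$ is a polynomial in $z$ of degree at most $\ell$, and has norm $\|G_\ell\|$ for every $z$.

Put $D=(r/\eta)^2$, which exceeds $3$. The derivatives of $\Lambda$ vanish outside $[-\eta,\eta]$. For $j\in\{1,3\}$, this gives
$$\sum_\ell\ell(\ell-1)\cdots(\ell-j+1)\|G_\ell\|^2=\|\partial_b^jG\|^2=O(\eta D^j).$$
The terms with $K\le\ell<2K$ therefore have combined norm
$$O\big(\sqrt\eta\,(D/K)^{1/2}\big)\quad\text{if }K\le D,\qquad O\big(\sqrt\eta\,(D/K)^{3/2}\big)\quad\text{if }K>D .$$

The term $\ell=0$ commutes with $N$. Applying Lemma 5.2 to each block and summing over powers of two $K$ yields
$$\|[N,\boldsymbol\psi]\|=O(\sqrt\eta)\left(\sum_{K\le D}\sqrt{DK}+\sum_{K>D}\frac{D^{3/2}}{\sqrt K}\right)=O(\sqrt\eta\,D)=O\!\left(\frac{\epsilon^2}{\eta^{3/2}}\right).$$
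Every learner decodes. By (11) and Lemma 2.2, it makes $\Omega(n\eta^{3/2}/\epsilon^2)$ calls. ∎

## 6 Conclusion and open problems

In Gaussian space, noise of rate $O(\epsilon/\sqrt n)$ leaves both query complexities unchanged. When the noise is a small constant multiple of the target error, membership queries keep a quadratic advantage in the dimension and quantum examples keep none. The following questions remain.

1. What are the tight bounds for LTFs with a nonzero threshold? Our lower bounds apply to them, but our algorithms use homogeneity.
2. What is the query complexity of matching the error of the best LTF up to an additive $\epsilon$, rather than up to a constant factor?
3. Can these query bounds be attained with few gates? The estimator in Section 5.1.2 is an exhaustive search.
4. Does the lower bound of Theorem 1.3 hold when the corrupted label must be a deterministic function of $x$?
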